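# Can partial alignability be ruled out? A resolution limit and an exact phase transition for alignability testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Two single-cell datasets seldom agree on every cell, so the SMAI framework of Ma, Sun, Donoho and Zou tests whether a fraction $t$ of the cells can be aligned by a similarity transformation. We show that this relaxation has a cost that no test can avoid. With $n$ cells, $d$ features, low-rank signals and Gaussian noise, a valid test has almost no power against any pair whose Gram matrices differ, in nuclear norm per cell, by much less than $\sqrt{d/n}$. This holds for every fixed $t<1$, however strong the signal. When $d$ and $n$ are comparable, there are pairs with detectably different spectra and at most four alignable cells for which 99% alignability cannot be ruled out. The order $\sqrt{d/n}$ is attained for bounded signals of fixed rank when $d/n$ has a limit in $(0,1]$ and the scale factor lies in a known compact range. With the scale in such a range and finitely many annotated cell types, we find the exact boundary in the $(t,d/n)$ plane between the cases where partial alignability can and cannot be reliably rejected.

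## Introduction

Integration algorithms will merge two single-cell datasets whether or not they share any structure. Ma, Sun, Donoho and Zou [1] proposed to guard against this with a hypothesis test. Their SMAI-test compares leading eigenvalues, on the scale $d^{-1/2}$, when the numbers of cells and features are comparable. Later work has developed alignability screening for joint embeddings [2] and spectral tests under heterogeneous noise [3].

The theorem of [1] concerns alignability of all the cells. The real-data p-values in that paper concern a weaker hypothesis, that at least 60% of the cells are alignable. This hypothesis is handled by selecting promising subsets with half of the data and running the global test on the other half. The reduction suggests that partial alignability can be tested about as finely as global alignability. To our knowledge, no lower bound has addressed this question.

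We show that the two problems have different resolutions. Our first result is a finite-sample bound on the power of every valid partial test, at every low-rank pair of datasets. The second shows that its order is correct. The third gives the exact threshold for annotated cell types.

The closest earlier ideas come from robust statistics. Diakonikolas, Kane and Stewart [4] hid a mean shift by placing a counterweight of outliers along a random direction, and Canonne et al. [5] determined the rates of robust mean testing up to logarithms. For related reasons, robust confidence sets must be wide even on clean data [6, 7]. We borrow the counterweight. In our problem, however, the discrepancy lies along strong principal components, where a counterweight would be noticed. The new step is to cancel this visible discrepancy by moving cells into additional dimensions.

We also draw on the theory of undetectable spikes [8–10]. The exact threshold uses the mutual information formula of Reeves [11], which extends that of Miolane [12], and a second moment restricted to small overlaps, as in [13].

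## Results

### Overview of the model

We use the signal-plus-noise model of the simulations in [1]:
$$X=A+Z,\qquad Y=B+W .$$
The signals $A,B\in\mathbb R^{d\times n}$ are deterministic, with columns $a_i,b_i$. All entries of $Z$ and $W$ are independent $N(0,1)$.

Fix $\beta_0\ge1$. A *similarity* is a map $v\mapsto\beta Rv+c$ with $R$ orthogonal and $\beta\in[1/\beta_0,\beta_0]$. The case $\beta_0=1$ corresponds to a known scale. Our lower bounds remain true if the null hypothesis allows every scale.

The pair $(A,B)$ is *$t$-alignable* if one similarity sends $b_{\sigma(i)}$ to $a_i$ for all $i$ in a set $S$ of at least $tn$ cells, where $\sigma$ is injective. The *size* of a test is the supremum of its rejection probability over such pairs.

### Every valid test has a blind zone

The relevant distance measures how far cells must move into new dimensions to become alignable. Define the *lifting cost*
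$$\rho_t(A,B)=\min\ \frac1n\sum_{i\in S}\big(|h_i|^2+|h_i'|^2\big).$$
The minimum is over $S,\sigma,\beta$ as above and over vectors $h_i,h_i'$ satisfying
$$|a_i-a_j|^2+|h_i-h_j|^2=\beta^2\big(|b_{\sigma(i)}-b_{\sigma(j)}|^2+|h'_i-h'_j|^2\big),\qquad i,j\in S. \tag{1}$$
It vanishes exactly on the $t$-alignable pairs. It is at most $\|A^\top A-B^\top B\|_*/n$, where $\|\cdot\|_*$ is the nuclear norm (Supplementary Notes).

Theorem 1 says that, for any $s>t$, the power of a test exceeds its size by at most $C_{s-t}\sqrt{n/d}\,\rho_s(A,B)$ plus an exponentially small term. Signal strength does not enter the bound. The proof lifts most cells as in (1), along random directions, and pushes the remaining cells the opposite way. The new pair is $t$-alignable, yet it generates almost the same data.

### Datasets with no substantial common part can look 99% alignable

Let $\theta_i=2\pi i/n$ and $\delta>0$. Place the cells on a circle and on an ellipse:
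$$a_i=\sqrt2\,(\sqrt\lambda\cos\theta_i,\ \sqrt\lambda\sin\theta_i,0,\dots,0),\qquad b_i=\sqrt2\,(\sqrt{\lambda+\delta}\cos\theta_i,\ \sqrt\lambda\sin\theta_i,0,\dots,0).$$
A circle meets a noncircular ellipse in at most four points, so at most four cells can be aligned.

The signal eigenvalues are $(\lambda,\lambda)$ and $(\lambda+\delta,\lambda)$. If $d/n\to\gamma$ and $\lambda>\sqrt\gamma$, they can be estimated consistently [14]. Global alignability can therefore be reliably rejected for every fixed $\delta>0$.

On the other hand, $h_i=\sqrt{2\delta}\cos\theta_i$ and $h'_i=0$ solve (1), so $\rho_1\le\delta$. Fix $t<1$ and $\tau>0$. By Theorem 1, every level-$\alpha$ test of $t$-alignability has power at most $\alpha+\tau+o(1)$ whenever
$$\delta\le \tau(1-t)^{5/2}\sqrt\gamma/16 .$$
This range of $\delta$ does not shrink as $n$ or $\lambda$ grows.

### The blind zone has width of order $\sqrt{d/n}$

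Suppose that the signals have rank at most $r$ and bounded columns, and that $d/n\to\gamma\in(0,1]$. Theorem 2 estimates $\rho_t$ to within $O(r\beta_0^2\sqrt\gamma)$, without eigengap conditions or cell labels. Up to constants and the slack between $s$ and $t$, the lifting cost therefore determines at which pairs partial alignability can be rejected.

### Annotated cell types have an exact phase transition

Suppose that each dataset consists of finitely many annotated cell types, with one signal vector per type. Theorem 3 gives a variational formula for a critical aspect ratio $\gamma_t$. Below the resulting curve, a test with vanishing size has power tending to one. Above it, any test whose power tends to one has size tending to one.

For two equally frequent types and a known scale, the formula can be evaluated to leading order. As $\gamma\downarrow0$, the critical difference between the two signal eigenvalues is asymptotic to $c_t\sqrt\gamma$, where
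$$c_t=\max_{\substack{w_1+w_2=2t\\ 0<w_j\le1}}\bigg\{\frac12\sum_{j=1}^2\Big(\frac{1-w_j}{w_j}\Big)^{2/3}\bigg\}^{3/2},\qquad \tfrac12<t<1. \tag{2}$$
Numerically, $c_{0.6}\approx1.4$ and $c_{0.7}\approx0.54$.

## Discussion

No choice of subsets, statistic or sample splitting gives partial alignability the resolution of the global test. On the circle and ellipse with small $\delta$, any procedure, including that of [1], either fails to be consistent or has size tending to one. We do not determine which of these holds for the SMAI software.

It is suggested in [1] that the value of $t$ at which rejections begin reflects the true alignable proportion. For a valid test, that value is only an upper confidence bound. The example shows that it can be near one when the true proportion tends to zero.

Several questions remain. Our lower bounds carry over to any noise model containing the Gaussian one, but our upper bounds use isotropic Gaussian noise of known variance. They are designed to establish sharpness, and we do not claim that they are computationally efficient. The test in Theorem 3 uses annotations and is tailored to the two shapes under the alternative. The exact boundary without annotations is open, as is the behavior on the boundary itself.

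## Materials and Methods

Tests may be randomized. We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. All proofs are in the Supplementary Notes.

### Lower bound for arbitrary shapes

**Theorem 1.** *Let $0<t<s\le1$ and $\varepsilon=s-t$. Let $A,B$ have rank at most $r$, with $d\ge4r+2$, and put*
$$\kappa=16\,\varepsilon^{-5/2}\sqrt{n/d}\;\rho_s(A,B).$$
*If a test $\varphi$ rejects with probability at most $\alpha$ at every $t$-alignable pair of ranks at most $2r$, then*
$$E_{A,B}\varphi\le\alpha+\kappa+e^{-\varepsilon n/9}.$$
*If $\kappa\le1$, then also $\alpha\ge1-\{2E_{A,B}(1-\varphi)\}^{1/2}-e^{-\varepsilon n/9}$.*

The proof moves each column by at most $6\varepsilon^{-3/2}\rho_s^{1/2}$, so the bound also applies to tests that are valid only for bounded signals.

### Estimation of the lifting cost

Suppose that the ranks are at most $r$ and the column norms at most $\ell$.

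1. **Split the noise.** As in data fission [15], form the independent matrices $X^\pm=X\pm Z'$, with $Z'$ a fresh standard Gaussian matrix.
2. **Project.** Let $\widehat U$ contain the top $r$ left singular vectors of $X^+$.
3. **Deconvolve.** Write $\mu_M$ for the empirical law of the columns of $M$. Among $r\times n$ matrices with column norms at most $\ell$, let $\widehat A$ minimize the bounded-Lipschitz distance between $\mu_{\widehat A}*N(0,2I)$ and $\mu_{\widehat U^\top X^-}$.

Obtain $\widehat B$ likewise, and set $\widehat\rho_t=\rho_t(\widehat A,\widehat B)$.

**Theorem 2.** *Fix $r$, $\ell$ and $t\in(0,1]$, and let $d/n\to\gamma\in(0,1]$. Put $w=130\,r\beta_0^2\sqrt\gamma$. Uniformly over pairs with ranks at most $r$ and column norms at most $\ell$,*
$$P\big(|\widehat\rho_t-\rho_t(A,B)|\le w\big)\to1 .$$
*On this class, the test $\mathbf 1\{\widehat\rho_t>w\}$ has vanishing size, and its power tends to one wherever $\rho_t>2w$.*

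### The critical aspect ratio

Let cell $i$ of $X$ have an observed type $j(i)\in\{1,\dots,k\}$. The type counts $n_j$ satisfy $n_j/n\to p_j>0$. Define $j'(i)$ and $p'_l>0$ for $Y$ in the same way. Fix centers $x_j,y_l\in\mathbb R^r$. The alternative $\mathcal A$ consists of the pairs
$$a_i=Ox_{j(i)},\qquad b_i=O'y_{j'(i)},$$
where $O,O'\in\mathbb R^{d\times r}$ have orthonormal columns. The null hypothesis still contains every $t$-alignable pair, whether or not it respects the annotations.

A *profile* for $X$ is a finitely valued random vector $\xi\in\mathbb R^q$, defined jointly with a type $J\sim p$, such that $E[\xi\mid J]=0$. For $g\sim N(0,I_q)$ independent of $(J,\xi)$, define
$$\psi_\xi(Q)=\sum_jp_j\,\mathrm{KL}\big(\mathcal L(Q^{1/2}\xi+g\mid J=j)\,\big\|\,\mathcal L(g)\big),\qquad \Lambda(Q)=-\tfrac12\{\log\det(I-Q)+\operatorname{tr}Q\},$$
$$\Gamma(\xi)=\sup_{0\preceq Q\prec I,\ Q\ne0}\ \frac{\psi_\xi(Q)}{\Lambda(Q)} .$$

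Let $(J',\xi')$ be a profile for $Y$ with the same $q$. The *overlap* of the two profiles is the maximum, over similarities $f$ of $\mathbb R^{r+q}$, of
$$\sum_z\min\big\{P\big((x_J,\xi)=z\big),\ P\big(f(y_{J'},\xi')=z\big)\big\}.$$
The critical aspect ratio is
$$\gamma_t=\inf\big\{\max(\Gamma(\xi),\Gamma(\xi')):\ q\ge1,\ \text{overlap}\ge t\big\}. \tag{3}$$

### A test attaining the critical ratio

Given a profile $\xi$, let $\Xi\in\mathbb R^{q\times n}$ have independent columns, the $i$th drawn from $\mathcal L(\xi\mid J=j(i))$. Let $U$ be an independent uniform $d\times q$ frame, that is, a uniformly distributed matrix with orthonormal columns. The likelihood ratio of $U\Xi+Z$ to $Z$ is
$$L_\xi(M)=E\exp\big(\langle U\Xi,M\rangle-\tfrac12\|\Xi\|_F^2\big).$$

For each pair of integers $q,K$, choose a countable dense subset of the profiles in $\mathbb R^q$ with $|\xi|^2\le K$. Density refers to the quadratic Wasserstein distance within each type. List all the chosen profiles as $\xi_1,\xi_2,\dots$. The test makes three checks.

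1. **Centers.** With $\bar X_j$ the sample mean of type $j$, require for all $j,l$ that
$$\big|\langle\bar X_j,\bar X_l\rangle-\mathbf 1_{j=l}\,d/n_j-\langle x_j,x_l\rangle\big|\le n^{-1/4}.$$
2. **Residual size.** Form $X^\circ$ by subtracting from each column its type mean and adding the corresponding type mean of a fresh standard Gaussian matrix. With $\widehat P$ the projection onto the span of the $\bar X_j$, require
$$\|X^\circ\|\le2(\sqrt n+\sqrt d),\qquad \|\widehat PX^\circ\|_F^2\le kn+n^{3/4}.$$
3. **Residual structure.** Require $\sum_{m\ge1}2^{-m}L_{\xi_m}(X^\circ)\le n$.

Reject $t$-alignability if $X$ passes all three checks and $Y$ passes their analogues.

**Theorem 3.** *Let $0<t<1$ and $d/n\to\gamma\in(0,\infty)$.*

*(a) If $\gamma>\gamma_s$ for some $s>t$, then any tests whose power tends to one along a sequence in $\mathcal A$ have size tending to one.*

*(b) If $\gamma<\gamma_t$, then the test above has power tending to one uniformly on $\mathcal A$. Its size over all $t$-alignable pairs, of any rank and magnitude, tends to zero.*

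Since $\gamma_t$ is nondecreasing in $t$, the theorem omits only the graph of $t\mapsto\gamma_t$, with any jumps filled in.

**Corollary 4.** *Let $\beta_0=1$ and $p=p'=(\frac12,\frac12)$. Take centers $\pm\sqrt\lambda$ for $X$ and $\pm\sqrt{\lambda+\delta}$ for $Y$. For fixed $\lambda>0$ and $t\in(\frac12,1)$,*
$$\gamma_t=(1+o(1))\,(\delta/c_t)^2\qquad\text{as }\delta\downarrow0 .$$

## References

1. R. Ma, E. D. Sun, D. Donoho and J. Zou. Is your data alignable? Principled and interpretable alignability testing and integration of single-cell data. arXiv:2308.01839.
2. X. Ding and R. Ma. Kernel spectral joint embeddings for high-dimensional noisy datasets using duo-landmark integral operators. arXiv:2405.12317.
3. H. Chen and R. Ma. Inference for similarity and alignability between noisy high-dimensional datasets. Preprint, 2025.
4. I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
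5. C. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.
6. Q. Wang, S. Chai and C. Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
7. I. Diakonikolas, C. Gao, D. M. Kane and Y. Luo. Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
8. A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.
9. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.
10. A. El Alaoui and M. I. Jordan. Detection limits in the high-dimensional spiked rectangular model. *COLT*, 2018.
11. G. Reeves. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory*, 2020. Numbering as in arXiv:2005.11273, December 2020.
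12. L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
13. A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.
14. F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
15. J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. *J. Amer. Statist. Assoc.*, 2025.

## A. Supplementary Notes

### A.1 Preliminaries

Fix $S,\sigma,\beta$. Let $G_A,G_B$ be the centered Gram matrices of the matched cells. Write
$$\Delta=G_A-\beta^2G_B=\Delta_+-\Delta_-$$
for the decomposition into positive and negative parts.

Centering the $h_i$ and the $h'_i$ does not increase the cost. With $G,G'$ their centered Gram matrices, (1) is equivalent to $\Delta=\beta^2G'-G$. This forces $\operatorname{tr}G\ge\operatorname{tr}\Delta_-$ and $\beta^2\operatorname{tr}G'\ge\operatorname{tr}\Delta_+$. Equality holds for $G=\Delta_-$ and $G'=\beta^{-2}\Delta_+$. Hence
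$$\rho_t(A,B)=\min_{S,\sigma,\beta}\ \frac1n\big(\operatorname{tr}\Delta_-+\beta^{-2}\operatorname{tr}\Delta_+\big). \tag{4}$$
If $A$ and $B$ have rank at most $r$, so do $\Delta_\pm$, and the optimal $h_i,h_i'$ can be taken in $\mathbb R^r$.

**Lemma A1.** *For a uniform $d\times q$ frame $U$ with $d>q+1$, and any fixed $M$,*
$$Ee^{\langle U,M\rangle}\le\exp\frac{\|M\|_F^2}{2(d-q-1)} .$$

*Proof.* Write a standard Gaussian $d\times q$ matrix as $G=UT$, with $T=(G^\top G)^{1/2}$ independent of $U$. By invariance, $ET=\tau I$ for a scalar $\tau$. A uniformly chosen singular value of $G$ has mean $\tau$, second moment $d$ and fourth moment $d(d+q+1)$. Hölder's inequality gives $\tau^2\ge d^2/(d+q+1)\ge d-q-1$. Jensen's inequality gives $Ee^{\langle U,M\rangle}\le Ee^{\langle G,M\rangle/\tau}$. ∎

### A.2 Proof of Theorem 1

We may assume $\kappa\le1$. Put $\rho=\rho_s(A,B)$ and take optimal $S,\sigma,\beta$ and $h_i,h_i'\in\mathbb R^r$. Delete from $S$ the cells with $|h_i|^2+|h_i'|^2>3\rho/\varepsilon$. There are at most $\varepsilon n/3$ of them.

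**The null mixture.** For $i\in S$, independently set $\eta_i=1$ with probability $1-\varepsilon/3$, and $\eta_i=1-3/\varepsilon$ otherwise. Then $E\eta_i=0$. Let $U$ be a uniform $r$-frame in a $(d-r)$-dimensional subspace orthogonal to the columns of $A$. Choose $V$ likewise for $B$, with $\eta,U,V$ independent. Set
$$\tilde a_i=a_i+\eta_iUh_i,\qquad\tilde b_{\sigma(i)}=b_{\sigma(i)}+\eta_iVh'_i,\qquad i\in S,$$
and leave the other columns unchanged. The new ranks are at most $2r$.

By (1), the cells with $\eta_i=1$ have proportional pairwise distances, so a similarity aligns them. By Chernoff's bound, at most $2\varepsilon n/3$ cells have $\eta_i\neq1$, except with probability $e^{-\varepsilon n/9}$. The resulting mixture law $\widetilde P$ of the data therefore satisfies
$$\widetilde E\varphi\le\alpha+e^{-\varepsilon n/9}. \tag{5}$$

**The second moment.** For a Gaussian location mixture, $1+\chi^2$ is the expected exponential of the inner product of two independent shifts. Let $\zeta_i=\eta_i\eta_i^*$, where $\eta^*$ is an independent copy of $\eta$. Define the positive semidefinite matrix
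$$N_{ij}=\langle h_i,h_j\rangle^2+\langle h_i',h_j'\rangle^2 .$$
Lemma A1 and $d-2r-1\ge d/2$ give
$$1+\chi^2(\widetilde P\,\|\,P_{A,B})\le E\exp(\zeta^\top N\zeta/d).$$

The $\zeta_i$ are independent and centered, and they lie in an interval of length at most $9/\varepsilon^2$. By Hoeffding's lemma they are sub-Gaussian with variance proxy $v=81/(4\varepsilon^4)$. Also $\operatorname{tr}N\le3n\rho^2/\varepsilon$, so
$$u:=2v\operatorname{tr}N/d\le\kappa^2/2\le\tfrac12 .$$
With $g$ an independent standard Gaussian vector,
$$Ee^{\zeta^\top N\zeta/d}=Ee^{\sqrt{2/d}\,\zeta^\top N^{1/2}g}\le Ee^{vg^\top Ng/d}=\det(I-2vN/d)^{-1/2}\le(1-u)^{-1/2}\le1+u .$$

Thus $\chi^2\le\kappa^2/2$, and the total variation distance is at most $\kappa$. With (5), this proves the first claim. The second follows from (5) and the Cauchy–Schwarz bound $\widetilde E(1-\varphi)\le\{(1+\chi^2)E_{A,B}(1-\varphi)\}^{1/2}$. ∎

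### A.3 Proof of Theorem 2

All estimates below are uniform over the class.

**Projection error.** Write $X^+=A+\sqrt2Z_0$ and $\widehat\Pi=\widehat U\widehat U^\top$. Let $\Pi$ and $\Pi'$ be rank-$r$ projections with $\Pi A=A=A\Pi'$. Put $e=\|(I-\widehat\Pi)A\|_F$. Expanding $\|\widehat\Pi X^+\|_F^2\ge\|\Pi X^+\|_F^2$ gives
$$e^2\le2\sqrt2\,e\,\|Z_0\Pi'\|_F+4r\|Z_0Z_0^\top-nI\| .$$
The Gaussian singular value bounds then yield
$$\frac{e^2}{n}\le\frac8n\|Z_0\Pi'\|_F^2+\frac{8r}n\|Z_0Z_0^\top-nI\|\le8r\gamma+8r(2\sqrt\gamma+\gamma)+o_P(1)\le32r\sqrt\gamma+o_P(1).$$

**Deconvolution error.** Put $\bar A=\widehat U^\top A$. Given $X^+$, the columns of $\widehat U^\top X^-$ are independent, and their average law is $\mu_{\bar A}*N(0,2I)$. These laws are uniformly tight, so the empirical law approaches the average law in bounded-Lipschitz distance.

Gaussian convolution is continuous and injective on the compact set of laws on the ball of radius $\ell$. Its inverse is therefore uniformly continuous. It follows that $\|\widehat A-\bar A\|_F=o_P(\sqrt n)$ after reordering the columns of $\widehat A$. Reordering does not affect $\widehat\rho_t$.

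**Conclusion.** Simultaneously for all subsets of cells, the centered Gram matrices satisfy
$$\|G_A-G_{\bar A}\|_*\le e^2,\qquad \|G_{\bar A}-G_{\widehat A}\|_*\le2\ell\sqrt n\,\|\widehat A-\bar A\|_F=o_P(n).$$
The same bounds hold for $B$. The maps $\Delta\mapsto\operatorname{tr}\Delta_\pm$ are 1-Lipschitz in nuclear norm. Hence (4) gives
$$|\widehat\rho_t-\rho_t|\le64r(1+\beta_0^2)\sqrt\gamma+o_P(1),$$
which is at most $w$ with probability tending to one. ∎

### A.4 Information carried by a profile

For a random matrix $H$ independent of $Z$, put $D(H)=\mathrm{KL}(\mathcal L(H+Z)\,\|\,\mathcal L(Z))$ and $\|H\|_2^2=E\|H\|_F^2$. Along a linear path $H_s$, the derivative of $D(H_s)$ is $E\langle\dot H_s,E[H_s\mid H_s+Z]\rangle$. This gives two standard facts:
$$|D(H)-D(H')|\le(\|H\|_2+\|H'\|_2)\,\|H-H'\|_2, \tag{6}$$
$$\frac{d}{ds}D(\sqrt sH)=\frac12\big\|E[H\mid\sqrt sH+Z]\big\|_2^2 . \tag{7}$$
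The right side of (7) is nondecreasing in $s$.

We use Corollary 1 of [11], rewritten through the identity $I(H;H+Z)=\frac12\|H\|_2^2-D(H)$.

**Reeves' formula.** *Let the $N$ rows of $M$, each paired with side information, be i.i.d. Suppose that each row is distributed as a vector $m$ of fixed dimension with finite fourth moment. Let $\Sigma\succeq0$ be fixed, and compute all divergences conditionally on the side information. Then*
$$\frac1ND\big(N^{-1/2}(M\otimes M)\Sigma^{1/2}\big)\to\max_{0\preceq\Omega\preceq Emm^\top}\ \inf_{R\succeq0}\Big\{D(R^{1/2}m)+\tfrac12\langle\Sigma,\Omega\otimes\Omega\rangle-\tfrac12\langle R,\Omega\rangle\Big\}.$$

**Lemma A2.** *For a fixed profile $\xi$ and $d/n\to\gamma$,*
$$\frac1nD(U\Xi)\to\Phi(\xi):=\sup_{0\preceq Q\prec I}\{\psi_\xi(Q)-\gamma\Lambda(Q)\}.$$
*In particular, $\Phi(\xi)>0$ exactly when $\Gamma(\xi)>\gamma$.*

*Proof.* Take $N=n+d$. Let $m\in\mathbb R^{2q}$ equal $(g,0)$ with probability $\gamma/(1+\gamma)$, and $(0,\xi)$ otherwise. The side information reveals which case occurred and, in the second case, the type. Take
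$$\Sigma=(1+1/\gamma)\,bb^\top,\qquad b=\sum_{a\le q}e_a\otimes e_{q+a}.$$
The informative observations are then a constant multiple of $G\Xi$ plus noise, with $G$ standard Gaussian and the multiplier asymptotic to $d^{-1/2}$.

The numbers of rows of each kind differ from $d$ and the $n_j$ by $o(n)$ in mean. Correcting these counts, and replacing $G/\sqrt d$ by its polar factor $U$, changes $D$ by $o(n)$ by (6).

The off-diagonal blocks of $R$ and $\Omega$ enter the formula only through $\langle R,\Omega\rangle$. Restricting to block-diagonal $R$ shows that deleting the off-diagonal blocks of $\Omega$ cannot lower the infimum. We may thus take $\Omega=\operatorname{diag}(\gamma Q,Q')/(1+\gamma)$. The limit of $D(U\Xi)/n$ is the maximum, over $0\preceq Q\preceq I$ and $0\preceq Q'\preceq E\xi\xi^\top$, of
$$\frac\gamma2\inf_{R\succeq0}\big\{\langle R,I-Q\rangle-\log\det(I+R)\big\}+\inf_{R'\succeq0}\big\{\psi_\xi(R')+\tfrac12\langle Q',Q-R'\rangle\big\}.$$

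The first term equals $-\gamma\Lambda(Q)$ if $Q\prec I$, and $-\infty$ otherwise. The second is at most $\psi_\xi(Q)$, as seen by taking $R'=Q$. It equals $\psi_\xi(Q)$ at $Q'=2\nabla\psi_\xi(Q)$, because $\psi_\xi$ is convex and $0\preceq2\nabla\psi_\xi\preceq E\xi\xi^\top$ [11, Sections 2.1–2.2]. ∎

We also need a variance bound. Let $C_j=E[\xi\xi^\top\mid J=j]$. Expanding the posterior mean in (7) gives, as $s\downarrow0$,
$$\psi_\xi(sQ)=\frac{s^2}4\sum_jp_j\operatorname{tr}(C_jQC_jQ)+o(s^2),\qquad\Lambda(sQ)=\frac{s^2}4\|Q\|_F^2+o(s^2). \tag{8}$$
Hence, for $V\succeq0$,
$$\sum_jp_j\operatorname{tr}(C_jVC_jV^\top)\le\Gamma(\xi)\|V\|_F^2 . \tag{9}$$
This extends to every $q\times q$ matrix $V$. Indeed, put $Q_1=(VV^\top)^{1/2}$ and $Q_2=(V^\top V)^{1/2}$. Expanding in singular vectors and using $2ab\le a^2+b^2$ gives
$$2\operatorname{tr}(C_jVC_jV^\top)\le\operatorname{tr}(C_jQ_1C_jQ_1)+\operatorname{tr}(C_jQ_2C_jQ_2).$$

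**Lemma A3.** *If $\Gamma(\xi)<\gamma$, then $L_\xi(U\Xi+Z)=O_P(1)$.*

*Proof.* Put $H=U\Xi$, and choose $K>0$ with $|\xi|^2\le K$.

*Step 1: the posterior mean is small.* We claim that $\Phi(\sqrt\theta\xi)=0$ for some $\theta\in(1,2)$. For $Q\prec I$ we have $\psi_\xi(\theta Q)\le K$. This is at most $\gamma\Lambda(Q)$ once $\|Q\|\ge c$, for a suitable $c<1$. On $\|Q\|\le c$, the ratio $\Lambda(\theta Q)/\Lambda(Q)$ tends to one uniformly as $\theta\downarrow1$. On that set, for $\theta$ near one,
$$\psi_\xi(\theta Q)\le\Gamma(\xi)\Lambda(\theta Q)\le\gamma\Lambda(Q).$$
This proves the claim. By (7) and Lemma A2, the posterior mean $\widehat H=E[H\mid H+Z]$ satisfies
$$\|\widehat H\|_2^2\le\frac{2D(\sqrt\theta H)}{\theta-1}=o(n).$$

*Step 2: small overlaps have substantial posterior mass.* Fix $\epsilon>0$. Let $\omega$ be the posterior mass of $\{H':\langle H,H'\rangle\le\epsilon n\}$. Since $|\langle H,H'\rangle|\le Kn$,
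$$o_P(1)=\langle H,\widehat H\rangle/n\ge\epsilon(1-\omega)-K\omega .$$
Thus $1/\omega=O_P(1)$, and it suffices to bound $E[\omega L_\xi(H+Z)]$. Integrating over $Z$ shows that this expectation equals
$$E\big[e^{\langle H,H'\rangle}\mathbf 1\{\langle H,H'\rangle\le\epsilon n\}\big], \tag{10}$$
where $H'=U'\Xi'$ is now an independent copy of $H$.

*Step 3: the restricted second moment is bounded.* Put $M=\Xi'\Xi^\top$, so that $\langle H,H'\rangle=\langle U,U'M\rangle$. For $\|V\|_F=1$, the variable $\langle V,M\rangle$ is a sum of $n$ independent centered terms bounded by $K$. By (9), its variance is at most $n(\Gamma(\xi)+o(1))$.

Fix $\gamma'\in(\Gamma(\xi),\gamma)$. Apply Bernstein's inequality on a sufficiently fine finite net of such $V$. This gives constants $C,\eta>0$ such that, for large $n$,
$$P(\|M\|_F>x)\le Ce^{-x^2/(2n\gamma')},\qquad 0\le x\le\eta n .$$
By Lemma A1, (10) is at most
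$$E\Big[\exp\Big(\frac{\|M\|_F^2}{2(d-q-1)}\Big)\mathbf 1\{\|M\|_F\le\eta n\}\Big]+Ce^{\epsilon n-\eta^2n/(2\gamma')}.$$
The first term is bounded, by integrating the tail and using $d/n\to\gamma>\gamma'$. The second is bounded if we choose $\epsilon<\eta^2/(2\gamma')$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Choose profiles with overlap at least $s>t$ and $\Gamma(\xi),\Gamma(\xi')<\gamma$. Independently set
$$\widetilde A=A+U\Xi,\qquad\widetilde B=B+V\Xi',$$
where $\Xi'$ is drawn from $\xi'$, and $U,V$ are uniform frames orthogonal to the ranges of $O,O'$. By the law of large numbers, this pair is $t$-alignable with probability tending to one.

The likelihood ratio $L$ of the mixture $\widetilde P$ to $P_{A,B}$ is a product of two factors. Lemma A3, applied with $d-r$ rows, shows that both are tight under $\widetilde P$. For every $C$,
$$\widetilde E(1-\varphi)\le\widetilde P(L>C)+C\,E_{A,B}(1-\varphi).$$
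If the power tends to one, then $\widetilde E\varphi\to1$. The size therefore tends to one.

**Part (b), power.** For any $A$, let $m_j$ be its type means, and let $H$ have columns $a_i-m_{j(i)}$. Then $X^\circ=H+Z^\circ$, where $Z^\circ$ is standard Gaussian and independent of the $\bar X_j$. Moreover,
$$\langle\bar X_j,\bar X_l\rangle-\mathbf 1_{j=l}\,d/n_j=\langle m_j,m_l\rangle+O_P\big((1+|m_j|+|m_l|)/\sqrt n\big). \tag{11}$$
On $\mathcal A$ we have $H=0$. The first two checks hold with probability tending to one, by (11) and standard Gaussian bounds. So does the third, by Markov's inequality, since $EL_{\xi_m}(Z^\circ)=1$.

**Part (b), size.** Suppose that the rejection probability stays bounded away from zero along a sequence of $t$-alignable pairs. We derive a contradiction, passing to subsequences as needed. The first check, (11) and the operator norm check force
$$\langle m_j,m_l\rangle\to\langle x_j,x_l\rangle,\qquad\|H\|=O(\sqrt n).$$
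In particular, the columns of $H$ in any set $T$ have a sum of norm $O(\sqrt{n|T|})$.

*Step 1: form blocks.* Let $S_{jl}$ contain the aligned cells $i$ with $j(i)=j$ and $j'(\sigma(i))=l$. We may assume $|S_{jl}|/n\to\pi_{jl}$, so that $\sum\pi_{jl}\ge t$.

Partition type $j$ into the sets $S_{jl}$ with $\pi_{jl}>0$ and a remainder. If the remainder has $o(n)$ cells, merge it into one of these sets. Every block $T$ now has positive limiting frequency. The mean $u_T$ of its columns in $H$ is bounded, and merging has changed that mean by $o(1)$.

*Step 2: block means are asymptotically orthogonal to the centers.* Given the sample means, $\|\widehat PX^\circ\|_F^2$ is a noncentral $\chi^2_{kn}$ variable. Its noncentrality is
$$\|\widehat PH\|_F^2\ge|T|\,\langle u_T,\bar X_j\rangle^2/|\bar X_j|^2\qquad\text{for all }T,j .$$
Here $|\bar X_j|=O_P(1)$ and $\langle u_T,\bar X_j\rangle=\langle u_T,m_j\rangle+o_P(1)$. The second check therefore forces $\langle u_T,m_j\rangle\to0$.

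*Step 3: extract profiles.* We may assume that the Gram matrix of the $u_T$ converges to that of some vectors $z_T\in\mathbb R^q$. Let $(J,\xi)$ equal the pair (type of $T$, $z_T$) with probability $\lim|T|/n$. The columns of $H$ sum to zero within each type, so $\xi$ is a profile. Construct $\xi'$ from the sets $\sigma(S_{jl})$ in the same way, with a common $q$.

Similarities commute with averaging, and we may assume that their scales converge. By Step 2, the points $(x_j,z_{S_{jl}})$ and $(y_l,z'_{\sigma(S_{jl})})$ with $\pi_{jl}>0$ have proportional pairwise distances. The overlap is thus at least $t$. Since $\gamma<\gamma_t$, one of the profiles, say $\xi$, has $\Gamma(\xi)>\gamma$. Hence $\Phi(\xi)>0$.

*Step 4: the third check fails.* Choose an integer $K\ge\max|\xi|^2$ and a number $\tau>0$ with $3\sqrt K\tau<\Phi(\xi)$. Some listed profile $\xi_m$ has $|\xi_m|^2\le K$ and can be coupled with $\xi$, given $J$, so that $\|\xi-\xi_m\|_2\le\tau$.

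The function $\log L_{\xi_m}$ is convex and $\sqrt{Kn}$-Lipschitz in Frobenius norm. It is invariant under left orthogonal multiplication and under permutations of columns within types. The same properties hold for
$$F(M)=E\log L_{\xi_m}(M+Z).$$
Let $\bar H$ have column $u_T$ throughout each block $T$. It is the average of the images of $H$ under permutations within blocks, so $F(H)\ge F(\bar H)$. This is why no rank assumption is needed.

Convergence of the Gram matrices gives frames $U_n$ with $|u_T-U_nz_T|\to0$. After a permutation within types, $\Xi$ agrees with the block pattern $(z_T)$ outside $o(n)$ columns in expectation. Hence $F(\bar H)=EF(U\Xi)+o(n)$.

Let $\Xi_m$ be drawn from $\xi_m$, so that $EF(U\Xi_m)=D(U\Xi_m)$. The Lipschitz bound, (6) and Lemma A2 give
$$F(H)\ge D(U\Xi_m)-\sqrt K\tau n-o(n)\ge\big(\Phi(\xi)-3\sqrt K\tau-o(1)\big)n .$$
By Gaussian concentration, $\log L_{\xi_m}(X^\circ)=F(H)+O_P(\sqrt n)$. The third check thus fails with probability tending to one, which is a contradiction. ∎

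### A.6 Proof of Corollary 4

Write $o_j=(1-w_j)/w_j$. For $v_j\ge0$, Hölder's inequality gives
$$\Big(\frac12\sum_j\sqrt{o_jv_j}\Big)^2\le\Big(\frac12\sum_jv_j^2\Big)^{1/2}\Big(\frac12\sum_jo_j^{2/3}\Big)^{3/2}, \tag{12}$$
with equality when $v_j\propto o_j^{1/3}$.

**Upper bound.** Fix $w_1,w_2<1$ that nearly attain the maximum in (2). Choose $v_j\propto o_j^{1/3}$ so that the left side of (12) equals $\delta$. Given $J=j$, let the scalar $\xi$ equal $h_j=(-1)^j\sqrt{o_jv_j}$ with probability $w_j$, and $-h_j/o_j$ otherwise. It is centered with variance $v_j$. Take $\xi'=0$. Since $(h_1-h_2)^2=4\delta$, the overlap is at least $t$.

The profile $\xi$ is $\sqrt\delta$ times a fixed profile. By (8), uniformly in $Q\in(0,1)$,
$$\psi_\xi(Q)=(1+o(1))\,\frac{Q^2}{4}\cdot\frac12\sum_jv_j^2 .$$
Since $\Lambda(Q)\ge Q^2/4$, we get $\Gamma(\xi)\le(1+o(1))\frac12\sum_jv_j^2$. Equality in (12) now gives $\limsup\gamma_t/\delta^2\le c_t^{-2}$.

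**Lower bound.** Along any sequence $\delta\downarrow0$, take profiles with overlap at least $t$ and $\max(\Gamma(\xi),\Gamma(\xi'))\le\gamma_t+\delta^3$. By (9) and the upper bound, their conditional covariances have operator norm $O(\delta)$.

Couple the common mass and split it by pairs of types. Let part $(j,l)$ have mass $\pi_{jl}$, and let $h_{jl},h'_{jl}$ be the means of $\xi,\xi'$ on it. By Cauchy–Schwarz, both means have squared norm $O(\delta/\pi_{jl})$.

Pass to a subsequence on which $\pi$ converges. Two parts in the same row or column cannot both have positive limiting mass. Otherwise their mean points would be $o(1)$ apart in one dataset and at least $2\sqrt\lambda$ apart in the other. After relabeling the types of $Y$, the numbers $w_j=2\pi_{jj}\le1$ therefore satisfy $w_1+w_2\ge2t-o(1)$. Both stay away from zero because $t>\frac12$.

The two diagonal parts are equally far apart in the two datasets, so $|h_{11}-h_{22}|\ge2\sqrt\delta$. Let $u$ be the unit vector along this difference, and put $v_j=u^\top C_ju$. A centered variable of variance $v_j$ has mean at most $\sqrt{o_jv_j}$ in absolute value on an event of probability $w_j$. Thus $2\sqrt\delta\le\sum_j\sqrt{o_jv_j}$.

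Applying (12), and (9) with $V=uu^\top$, gives
$$\delta\le(c_t+o(1))\,\Gamma(\xi)^{1/2}.$$
Hence $\liminf\gamma_t/\delta^2\ge c_t^{-2}$. ∎
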